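# An Approximation Scheme for Robust Network Design on Planar Graphs with a Fixed Number of Traffic Scenarios

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of installing integral edge capacities of minimum cost such that each of $K$ given traffic scenarios can be routed as a single-commodity flow. Álvarez-Miranda et al. (ISCO 2012) proposed a cut-set formulation and a heuristic for this problem. We show that on planar graphs it has a randomized polynomial-time approximation scheme for every fixed $K$, with arbitrary non-negative costs and arbitrary integral supplies and demands. We also prove that the planar problem is strongly NP-hard for $K=3$. If $K$ is part of the input, it has no polynomial-time approximation scheme unless P = NP, even on three parallel paths. Our main tool is a planar separator across which a flow can be described approximately with a constant number of bits per node and scenario, on average. As a by-product, planar graphs on $n$ nodes embed with expected distortion $1+\varepsilon$ into graphs of treewidth $O(\varepsilon^{-1}\log n)$.

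**Keywords:** robust network design, planar graphs, approximation scheme, separators

## 1 Introduction

A network usually has to serve several traffic situations with the same equipment. Robust network design asks for the cheapest network that does so; see Chekuri [13] for a survey. Road, pipe and cable networks are often planar, so it is natural to ask how well planar instances can be solved.

We study the following problem. The input is an undirected graph $G=(V,E)$ with $n$ nodes, non-negative rational costs $(c_e)_{e\in E}$, and *scenarios* $b^1,\dots,b^K\in\mathbb Z^V$. The Robust Network Design (RND) problem is to find capacities $u\in\mathbb Z^E_{\ge0}$ of minimum cost $c^Tu$ that admit, for each $q$ separately, a flow with balances $b^q$. We assume that the instance is feasible and denote its optimum value by OPT.

One scenario gives a minimum-cost flow problem, while three scenarios are NP-hard on general graphs [23]. Buchheim et al. [8] gave an exact algorithm. Álvarez-Miranda et al. [2] introduced a cut-set formulation and a large neighborhood search, whose trade-off between quality and running time they measured experimentally. This work was continued in [3, 9]. Two worst-case guarantees are immediate: routing the scenarios separately gives ratio $K$, and tree embeddings [15] give ratio $O(\log n)$.

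Approximation schemes on planar graphs are known for the traveling salesman, Steiner tree and Steiner forest problems [5, 7, 6]. They buy a cheap set of edges once and then use it freely. This does not carry over to RND, where every additional unit of capacity has to be paid for. The closest applicable results are the stochastic embeddings of planar graphs into graphs of polylogarithmic treewidth by Cohen-Addad et al. [14], improved to treewidth $O(\varepsilon^{-1}\log^3n)$ by Chang et al. [11]. Dynamic programming on these graphs takes quasi-polynomial time if $K$ is fixed and the balances are polynomially bounded. Even logarithmic treewidth would not make it polynomial, since a flow value has to be stored for each node of a separator.

In this work, we prove the following.

**Theorem 1.** *There is a randomized algorithm that, given a planar instance of RND and $\varepsilon\in(0,1)$, always returns feasible integral capacities of cost at most $(1+\varepsilon)\mathrm{OPT}$. Its expected running time is $n^{O(K^2/\varepsilon)}$ times a polynomial in the binary input length.*

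To our knowledge, this is the first polynomial-time approximation scheme for planar RND with a fixed number $K\ge3$ of scenarios. As in Arora's scheme [4], flow is redirected through $O(\log n)$ special nodes per separator. Our separators have the additional property that these nodes are linked to each other at the scale on which they collect flow. Rounding errors can be passed along the links, which leaves only polynomially many flow patterns.

Section 2 constructs the separators. Section 3 shows that neither exact optimization nor an unbounded number of scenarios can be expected. Section 4 presents the algorithm, and also reduces the treewidth in the embedding of [11] to $O(\varepsilon^{-1}\log n)$.

## 2 Flows and Separators

In this section we restate RND in terms of vector-valued flows and prove the separator theorem. Logarithms are binary, and all hidden constants are absolute.

### 2.1 Vector-Flow Formulation of RND

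We may assume that $G$ is simple and connected, that $n\ge3$, that all costs are positive, and that every edge is a shortest path between its ends. Indeed, free edges can be contracted and the other superfluous edges deleted.

Orient the edges arbitrarily. A *flow* assigns a vector $f_e\in\mathbb Z^K$ to each edge, and its cost is $\sum_e c_e\|f_e\|_\infty$. By integrality of single-commodity flows, RND asks for a cheapest flow with balances $b=(b^1,\dots,b^K)$.

We regard each edge as a segment of length $c_e$ and write $|G|$ for the resulting metric space. Subdividing edges does not change OPT. Hence we may use any finite set of points of $|G|$ as nodes.

Let $a$ be an integral balance vector on such points, with sum zero in each scenario. We write $T(a)$ for the sum of the $K$ minimum-cost flow values of its scenarios. The function $T$ is subadditive and symmetric. A flow with balances $a$ and cost at most $T(a)$ can be found in polynomial time.

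**Definition 1.** *A* network *is a planar graph with edge lengths $\ell_e\ge0$ whose nodes have* locations *in $|G|$, such that each edge is at least as long as the distance between the locations of its ends. A* refinement *of a network $H$ is a network $H'$ that contains the nodes of $H$ with the same locations, together with a walk $P_e$ in $H'$ between the ends of each edge $e$ of $H$.*

Flows and non-negative edge *weights* $w$ are *pushed* from $H$ to $H'$ by adding them up along the walks $P_e$. The inequalities $\|f_e\|_\infty\le w_e$ are preserved by pushing. We call $\ell_ew_e$ the *mass* of $e$ and think of it as spread evenly along $e$. The total weight of the edges at a node $x$ is denoted by $\deg_w(x)$.

### 2.2 Separation by Hubs

**Theorem 2.** *Let $H$ be a simple connected network with at least three nodes and weights $w$ of total mass at most $W>0$. Let its nodes have* sizes *$\omega(v)\in[0,\frac12]$ with sum 1, and let $m$ be a sufficiently large integer. In expected time polynomial in $m$ and the input length, we can find a refinement $H'$ with $O(m)$ new nodes, a set $X$ of new nodes called* hubs, *and* scales *$s_x>0$ for $x\in X$ such that*

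*(a) every component of $H'-X$ has size at most $\frac12$, where new nodes have size 0;*

*(b) $\sum_e w_e\max\{\ell(P_e)-\ell_e,0\}=O(W/m)$;*

*(c) $\sum_{x\in X}s_x\deg_w(x)=O(W/m)$ for the pushed weights;*

*(d) $H'[X]$ has a spanning tree in which every edge $\{x,x'\}$ has length $O(s_x)$ and satisfies $s_{x'}=\Theta(s_x)$.*

The proof draws on density nets [10], separators in Voronoi diagrams [19] and randomly shifted clusterings [20].

*Proof.* Put $\lambda:=W/m^2$.

*Step 1: Sites.* Increase all lengths by a negligible amount so that they are positive. Subdivide each edge of mass above $\lambda$ into parts of mass between $\lambda/2$ and $\lambda$. Triangulate the graph by *chords* of weight zero, each as long as the distance between its ends. We keep the name $H$ and write $d$ for distances between points of $H$. Points on edges receive locations along shortest paths in $|G|$.

Let $\mu(v)$ be $W\omega(v)$ plus the mass of the edges at $v$. Let $r(v)$ be the least radius for which the nodes in the closed ball around $v$ have measure $\mu$ at least $\lambda$. Scan the nodes by increasing $r(v)$, and declare $v$ a *site* if its ball has no node in common with the ball of an earlier site. There are $O(m^2)$ sites.

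Write $D(p)$ for the distance from a point $p$ to the nearest site. Then $D(v)\le2r(v)$ for every node $v$. In particular, all nodes with $\mu(v)\ge\lambda$ are sites, and this includes the subdivision nodes. Moreover, the open ball of radius $D(v)/2$ around $v$ has measure less than $\lambda$.

Let $p$ be a point on an edge $\{a,a'\}$. Every node closer than $D(p)/2$ to $p$ lies in the open ball just described for $a$ or for $a'$. Therefore,

$$\text{the open ball of radius } D(p)/2 \text{ around } p \text{ has mass at most } 3\lambda \text{ and size at most } 2/m^2. \tag{1}$$

*Step 2: Cells.* Take a shortest-path forest rooted at the sites. Each edge outside the forest, extended by the forest paths at its ends, forms a walk between two sites, which may coincide. We call this walk a *strand*. Along a strand, $D$ first increases and then decreases. Let $\nu(p)$ be the site reached by descending from $p$.

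Contracting the forest turns the strands into the edges of a connected plane multigraph on the sites. Its faces correspond to the triangles of $H$. We draw this multigraph on top of $H$, within thin bands around the edges and small discs around the nodes, so that strands meet only at sites. Bands and discs are taken smaller than all other quantities in the proof.

In each band, we let all strands pass on the same side of the edge. Thus strands cross $H$ only inside discs. Outside the discs, each edge lies in the face that corresponds to one of its incident triangles. By moving strands within the discs, we achieve the same for each node that is not a site.

Fix a spanning tree of the multigraph. The duals of the other strands form a tree on the faces, of maximum degree three. Charge to each face

- the amount $\lambda$ for each of its sides in the spanning tree,
- the mass of the edges that lie in it, and
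- the amount $W\omega(v)$ for each non-site node $v$ that lies in it.

Each face is charged $O(\lambda)$, and the total charge is $O(W)$. By the standard partition of trees of degree three [16], the dual tree splits into $O(m^2)$ subtrees, each with charge $O(\lambda)$ and $O(1)$ outgoing edges. Keep only the spanning tree and the strands dual to these outgoing edges.

The resulting connected plane graph has $O(m^2)$ faces, which we call *cells*. Each cell is bounded by $O(1)$ strands and has $O(1)$ sites as its *corners*. It contains mass $O(\lambda)$ and non-site nodes of total size $O(1/m^2)$.

*Step 3: Rungs.* Choose an integer $j_0$ so small that the ball of radius $5\cdot4^{j_0}$ around any site has mass at most $\lambda$ and contains no other node. For each *level* $j\ge j_0$ with $4^j\le\max D$, choose $t_j\in[4^j,2\cdot4^j]$ independently and uniformly.

Surround the sets $\{p\in H: D(p)\le t_j\}$ by thin nested neighborhoods in the plane. The boundary of the $j$-th neighborhood consists of closed curves. They cross $H$ and the strands only in the bands, at the places where $D=t_j$. The kept strands cut these curves into arcs, called *rungs*. Curves that meet no kept strand are discarded. A cell contains $O(1)$ rungs per level.

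Consider the ends of a rung of level $j$ and its crossings with $H$. The sites $\nu(p)$ of these points are corners of its cell. Between two consecutive bands, the rung follows a part of a triangle of $H$ on which $D\le t_j$. On this part, $\nu$ changes at most three times, each time by a distance of at most $2t_j$. As the cell has $O(1)$ corners, all these points and sites are within distance $O(t_j)$ of each other.

We give a rung with ends $p,p'$ the length $\alpha+\beta$, where

$$\alpha:=\frac{t_j}{\lambda}\cdot(\text{total weight of its crossings with } H),\qquad \beta:=\frac{d(\nu(p),\nu(p'))}{t_j}.$$

Within a cell, the terms $\beta$ sum to $O(1)$. Indeed, for each pair of corners they are bounded and decrease geometrically with $j$. The terms $\alpha$ have expected sum $O(1)$, because an edge $e$ contributes at most $2\ell_ew_e/\lambda$ in expectation over all levels.

Call a level *heavy* in a cell if its terms $\alpha$ in that cell sum to more than 1, and delete the corresponding rungs. The number $k$ of heavy levels of a cell is a sum of independent indicators with $\mathbb E[k]=O(1)$. Hence $\mathbb E[k^2]=O(1)$.

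The points with $D=t_j$ divide the kept strands into *pieces*, and we give each piece length 1. Let $\Sigma$ be the plane graph formed by the pieces and the remaining rungs. All its edges have length $O(1)$. For a face $F$, let $P(F)$ be its perimeter and $P'(F)$ its perimeter without the two longest sides. We call $P(F)P'(F)$ the *area* of $F$.

Before the deletion, the faces within a cell form a tree, in which adjacent faces share a rung. A leaf has two consecutive boundary points of the same level, so it contains a corner or the highest point of a strand. Thus there are $O(1)$ leaves. It follows that all faces are quadrilaterals with two rungs and two pieces, apart from exceptional faces with $O(1)$ sides in total. After the deletion, the exceptional faces have $O(1+k)$ sides in total.

The area of a quadrilateral is at most a constant times the length of its rungs. The exceptional faces of a cell have area $O((1+k)^2)$. By Markov's inequality, with constant probability $\Sigma$ has total area $O(m^2)$ and all perimeters are $O(m)$. We repeat until this holds.

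*Step 4: A separating curve.* Assign the size of each node of $H$ to the face of $\Sigma$ that contains it, or to an incident face if the node is a site. Lemma 1 below yields a connected subgraph $\Gamma$ of $\Sigma$ of length $O(m)$, each of whose faces has size at most $\frac12$ or is a face of $\Sigma$. An open face of $\Sigma$ contains size $O(1/m^2)$. So every open face of $\Gamma$ contains nodes of $H$ of total size at most $\frac12$.

The *scale* of a rung of level $j$ is $4^j$. The scale of a piece is $4^j$ for the lower level $j$ of its ends, where sites have level $j_0$. A piece of scale $s$ runs along a walk of $H$ of length $O(s)$. Together with the definition of $\beta$, this gives the following property.

(L) On a connected part of $\Gamma$ of length $O(1)$, all scales are $\Theta(s)$ for some $s$. The points of $H$ that its rungs cross or that its pieces follow are within distance $O(s)$ of each other.

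*Step 5: Balls.* The pieces of $\Gamma$ may cross edges of very large weight, so we cover them by balls. There are $O(m)$ such pieces. For a piece of scale $s$, place $O(1)$ *seeds* $y$ on its underlying walk, away from the nodes, such that every point of the walk is within $s/16$ of a seed. Choose radii $\rho_y\in[s/8,s/4]$ independently and uniformly.

Let $B_y$ be the set of points $p$ of $H$ for which $d(p,y)-\rho_y$ is negative and smaller than for every other seed. Empty sets are ignored. With any point, $B_y$ contains a shortest path from that point to $y$. Almost surely, the sets $B_y$ contain all crossings of $H$ with pieces of $\Gamma$ and all sites on $\Gamma$.

By (1), or by the choice of $j_0$, the ball of radius $s/4$ around $y$ has mass at most $3\lambda$ and size at most $\frac12$. It contains at most one site, and $\max\{D,4^{j_0}\}=\Theta(s)$ on it.

Fix all radii except $\rho_y$. Then $B_y=\{p: g(p)<\rho_y\}$ for a 2-Lipschitz function $g$. A segment of length $\ell$ therefore contains $O(\ell/s)$ boundary points of $B_y$ in expectation. Consequently, $s$ times the total weight of the boundary points of $B_y$ has expectation $O(\lambda)$. We repeat until the sum of these products over all seeds is $O(m\lambda)$.

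*Step 6: Hubs.* Join each seed to its piece by a short arc of length zero, which we add to $\Gamma$. Overlay $H$ and $\Gamma$, making the crossings nodes. Split each boundary point of a set $B_y$ into two nodes joined by an edge of length zero, so that the sets $B_y$ become disjoint subgraphs.

Contract each $B_y$ and mark the resulting node. Mark $O(m)$ further nodes of $\Gamma$ such that every point of $\Gamma$ is within length $O(1)$ of a mark. In the image of $\Gamma$, take a shortest-path forest rooted at the marks, and contract each of its trees to a hub.

A hub $x$ is located at its seed, or at the point of $H$ next to its mark. Its scale $s_x$ is the scale at that place. By (L) and Step 5, all points of $H$ contracted into $x$ are within distance $O(s_x)$ of this place, and all rungs and seeds involved have scale $\Theta(s_x)$.

Since $\Gamma$ is connected, its remaining edges contain a spanning tree on the hubs. We keep this tree, with the distances between the locations as lengths. It satisfies (d) by (L).

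Lengthen each remaining part of an edge of $H$ by $O(s_x)$ at each end that lies in a hub $x$. If $x$ contains $B_y$, attach a copy of $B_y$ to $x$ by an edge $\{x,y\}$ of length zero. The result is planar, and so it is a network.

The walk $P_e$ follows the remaining parts of $e$. If $e$ has an end in $B_y$ and leaves $B_y$, the walk runs from this end to $y$ within the copy and then to $x$. Edges contained in $B_y$ stay in the copy.

Each boundary point and each rung crossing on $e$ adds $O(s_x)$ to the length of $P_e$ and $O(w_e)$ to $\deg_w(x)$. Boundary points thus contribute $O(m\lambda)$ to the sums in (b) and (c) by Step 5. Rung crossings contribute $O(m\lambda)$ by the definition of $\alpha$. As $m\lambda=W/m$, we obtain (b) and (c).

A component of $H'-X$ is a copy of some $B_y$ or lies in one open face of $\Gamma$. This proves (a). Finally, delete the chords outside the copies, prune the dangling parts of edges inside the copies, and suppress the subdivision nodes outside the copies. The remaining new nodes are the hubs, the seeds and at most one site per copy. □

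It remains to supply the lemma used in Step 4. It is a variant of the Lipton–Tarjan theorem [18] with a length–area bound in the spirit of Papasoglu [22]. We prove it in the Appendix.

**Lemma 1.** *Let $\Sigma$ be a connected plane graph with non-negative edge lengths, total area $A$ and largest perimeter $P$. Let its faces have non-negative sizes with sum 1. In polynomial time, we can find a connected subgraph $\Gamma$ of length $O(\sqrt A+P)$ such that each face of $\Gamma$ has size at most $\frac12$ or is a face of $\Sigma$.*

## 3 Classes of Hard Planar Instances

We next describe two classes of instances that delimit Theorem 1. The first shows that, unless P = NP, there is neither an exact polynomial algorithm nor a fully polynomial scheme for $K=3$.

**Theorem 3.** *RND is strongly NP-hard on planar graphs with unit costs and $K=3$.*

*Proof.* We reduce from three-dimensional matching, with ground sets $X_1,X_2,X_3$ of cardinality $p$. For $q=1,2,3$, form a graph $G_q$ in which a source $o_q$ is joined to every triple, and every triple is joined to its element of $X_q$. Each $G_q$ is planar. By [21], we can draw the three graphs with common positions for the triples, each without crossing itself, and with polynomially many crossings in total.

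Replace each triple by a short *coupling* edge. Its tail receives the three edges from the sources, and its head receives the three edges to the elements. This can be done locally, creating crossings only between different graphs $G_q$. Turn all crossings into nodes. In scenario $q$, let $b'$ have supply $p$ at $o_q$ and demand 1 at each element of $X_q$.

Now replace edges by consistently oriented paths whose edges carry *offsets* in $\mathbb Z^3$. A coupling edge becomes a path with offsets $0$ and $-(1,1,1)$. An edge of $G_1$ becomes a path with the four offsets $\pm(0,1,1)$ and $\pm(0,1,-1)$. The edges of $G_2$ and $G_3$ are treated symmetrically.

Let $b$ be $b'$ plus the balances of the flow formed by the offsets. A flow for $b$ is then the sum of the offsets and a flow $g$ for $b'$, and $g$ is constant on each path.

A coupling path costs $\|g\|_\infty+\|g-(1,1,1)\|_\infty\ge1$, with equality exactly for $g\in\{0,(1,1,1)\}$. A path of $G_1$ costs at least $4+|g_2-g_3|+|g_2+g_3|$. It costs exactly 4 if $g_2=g_3=0$ and $|g_1|\le1$.

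If all paths attain their minimum, scenario $q$ uses only $G_q$ and the couplings. The couplings with $g=(1,1,1)$ then form a perfect matching. Conversely, a perfect matching gives a flow that attains all minima. □

The second class shows that the number of scenarios has to be restricted.

**Theorem 4.** *If $K$ is part of the input, RND is NP-hard to approximate within some constant greater than 1. This holds for unit costs, balances in $\{-1,0,1\}$, and graphs that consist of three internally disjoint $s$-$t$-paths.*

*Proof.* Vertex cover is APX-hard on cubic graphs [1]. Let $J$ be a cubic graph with $p$ nodes and no component $K_4$. Its cover number $\tau$ is at least $p/2$. Color $J$ with three colors by Brooks' theorem.

The $q$-th path has one edge for each node of color $q$ and one for each edge of $J$ whose ends avoid color $q$. It also has an extra edge at either end. Altogether there are $N=5p/2+6$ edges.

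For each of these edges, one scenario sends a unit between its ends. Each edge $\{v,w\}$ of $J$ determines three edges, one on each path, namely those for $v$, $w$ and $\{v,w\}$. Its scenario has unit supplies at $s$ and at the three ends closer to $s$. It has unit demands at $t$ and at the other three ends.

Given a vertex cover, install capacity 2 on the edges of its nodes and 1 elsewhere. This is feasible, so $\mathrm{OPT}\le N+\tau$.

Conversely, the support of a feasible solution is connected and spanning. At most two edges have capacity zero, and we raise them to 1. The three edges determined by $\{v,w\}$ form a cut that must have capacity at least 4, so one of them has capacity at least 2. Select the nodes of $J$ whose edges have capacity at least 2, and one end of each edge of $J$ with this property. This is a vertex cover, so $\mathrm{OPT}\ge N+\tau-2$. Since $N=O(\tau)$, the claim follows. □

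## 4 Approximation Algorithm

The algorithm has a *forward phase*, which decomposes $G$ recursively, and a *backward phase*, which assembles a solution from the parts. We fix

$$m:=\lceil CK\varepsilon^{-1}\log n\rceil$$

for a sufficiently large constant $C$.

### 4.1 Forward Phase

The forward phase receives positive weights $w$ on $G$. It builds a binary tree of networks, called *regions*, with root $G$. Any weight vector $v\ge0$ on $G$ can be pushed down this tree. We write $W_R(v)$ for its mass in region $R$, which is linear in $v$.

The root has *budget* $\hat W_G:=c^Tw$. A child $R'$ of $R$ has budget $\hat W_{R'}:=\max\{W_{R'}(w),\hat W_R/4\}$. We put $\lambda_R:=\hat W_R/m^2$.

Some nodes of a region are *ports*, and the root has none. A port is *free* or *tied*. A tied port $i$ has a *parent* port in the same region and a walk to it. It also carries a number $L_i>0$ that bounds the length of this walk, and a fixed number $\hat F_i>0$. The parent relation is acyclic. Define

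$$\xi_i:=\begin{cases}100+\log(1+\hat F_iL_i/\lambda_R)&\text{if } i \text{ is tied},\\ 100+\log m&\text{if } i \text{ is free},\end{cases}\qquad \Xi_R:=\sum_{i\text{ port of }R}\xi_i .$$

A tied port is made free as soon as its value exceeds $100+\log m$. The value $\xi_i$ will measure the number of bits spent on port $i$.

A region with at most $N_0$ nodes is a leaf, where $N_0$ is a large constant. A region $R$ with $N>N_0$ nodes is split as follows.

1. Delete loops and merge parallel edges into the shortest one. Connect the components by new edges of weight zero.
2. If the depth of $R$ is even and $\Xi_R\ge2(100+\log m)$, let the sizes $\omega$ be proportional to $\xi$ on the ports and zero elsewhere. Otherwise let them be uniform.
3. If $N>m^{3/2}$, take the pushed weights $w$ and temporarily add weight $\lambda_R/L_i$ along the walk of each tied port $i$. Apply Theorem 2 with $W=2\hat W_R$.
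4. If $N\le m^{3/2}$, find $O(\sqrt N)$ nodes whose removal leaves components of size at most $\frac23$ [18]. Replace each of them by a hub, and attach the old node to its hub by an edge of length zero.
5. Divide the components left by the hubs into two groups of size at most $\frac23$. Each child consists of one group, a copy of all hubs, and the edges among these nodes. Flows and weights on edges between hubs go to the first child.

Old nodes, including ports, thus belong to exactly one child. The copies of the hubs become new ports.

The hubs from Step 4 are free. For the hubs from Step 3, root the tree in Theorem 2(d). Its root is free. Every other hub $x$ is tied along its tree edge, with $L_x=\Theta(s_x)$ and

$$\hat F_x:=\deg(x)+\frac{\lambda_R}{L_x}+\sum_{x'\text{ tree child of }x}\frac{\lambda_R}{L_{x'}}.$$

Here, $\deg(x)$ includes the temporary weights.

The walk of an old tied port is pushed to the refinement. If it meets a hub, it is cut off at the first one, which becomes the new parent. We increase $L_i$ if the walk has become longer than $L_i$, and we never decrease it.

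A port gains children only when it is created. If it was created by splitting $R$, then as long as it is tied we have

$$\sum_{j\text{ child of }i}\lambda_R/L_j\le\hat F_i. \tag{2}$$

**Lemma 2.** *The tree has depth $O(\log n)$. Every region $R$ has $\Xi_R=O(m)$, and its descendants $R'$ have $\lambda_{R'}\le2\lambda_R$. The budgets at each depth sum to at most $4c^Tw$, and*

$$\sum_{R\text{ leaf}}W_R(w)\le\bigl(1+O(m^{-1}\log n)\bigr)\,c^Tw .$$

*Proof.* A split creates $O(N^{2/3})$ nodes, and at least every second split balances the number of nodes. This bounds the depth.

We prove $\Xi_R=O(m)$ by induction. This bound implies that $R$ has at most $m^2$ ports. The temporary weights then have mass at most $\hat W_R$, so Theorem 2 is applicable.

By (c) and (d), the tied hubs of Step 3 satisfy $\sum_x\hat F_xL_x/\lambda_R=O(m)$. Since $\lambda$ decreases by a factor of at most 4, the new ports contribute $O(m)$ to $\Xi$ in either child. In Step 4, they contribute $O(m^{3/4}\log m)=O(m)$.

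For old ports, (b) shows that the relative increases of the numbers $L_i$ sum to $O(m)$. The change of $\lambda$ adds at most $2\le0.02\,\xi_i$ to each $\xi_i$. Hence the value $\Xi$ of a child is at most $1.02$ times the share it inherits, plus $O(m)$. At even depths, this share is at most $\frac23\Xi_R$, unless $\Xi_R=O(\log m)$. As $\frac23\cdot1.02^2<1$, the induction goes through.

By (b), the two children together have mass at most $W_R(w)+O(\hat W_R/m)$. A budget thus grows by a factor of at most $1+O(1/m)$ per step, which gives the bound on $\lambda_{R'}$.

Let $M_h$ be the mass at depth $h$, including all earlier leaves, and let $\hat M_h$ be the sum of the budgets at depth $h$. Then

$$M_{h+1}\le M_h+O(\hat M_h/m),\qquad \hat M_{h+1}\le M_{h+1}+\hat M_h/2 .$$

By induction, $M_h\le2c^Tw$ and $\hat M_h\le4c^Tw$. Summing the first recurrence proves the last claim. □

For a port $i$, let $F_i(v)$ be the degree of its hub under the pushed weights $v$, at the time of its creation. We define

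$$\kappa_R(v):=\frac{W_R(v)}{\hat W_R}+\frac1m\sum_{i\text{ tied in }R}\frac{F_i(v)}{\hat F_i},\qquad \mathrm{Err}(v):=\sum_{R\text{ leaf}}W_R(v)-c^Tv+\sum_R\frac{\kappa_R(v)\hat W_R}{m}.$$

The function Err is linear in $v$. Its coefficients are non-negative, because the images of an edge in the leaves together connect the locations of its ends. Since $F_i(w)\le\hat F_i$, Lemma 2 gives $\kappa_R(w)=O(1)$ and

$$\mathrm{Err}(w)\le\delta\,c^Tw\qquad\text{with }\delta=O(m^{-1}\log n). \tag{3}$$

### 4.2 Backward Phase

Fix an optimum flow $f^*$ and let $u^*_e:=\|f^*_e\|_\infty$. Push $f^*$ down the tree. Restricting it to a child gives each new port $i$ a balance $\varphi^*_i\in\mathbb Z^K$ with $\|\varphi^*_i\|_\infty\le F_i(u^*)$. The two copies of a hub receive opposite balances, and a port keeps its balance in all later regions.

For a vector $\varphi$ of balances at the ports of $R$, let $a_R(\varphi)$ be the balance vector on $|G|$ formed by $\varphi$ and by the original balances of the nodes in $R$. If $R$ has children $R_1$ and $R_2$, then

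$$a_R(\varphi^*)=a_{R_1}(\varphi^*)+a_{R_2}(\varphi^*). \tag{4}$$

**Lemma 3.** *Without knowing $f^*$, we can compute for each region $R$ a list $\mathcal S_R$ of integral vectors $\varphi$, each with $a_R(\varphi)$ of sum zero, such that some $\varphi\in\mathcal S_R$ satisfies*

$$T\bigl(a_R(\varphi)-a_R(\varphi^*)\bigr)\le e_R:=O(K)\,\kappa_R(u^*)\,\hat W_R/m .$$

*The length of the list and the time needed are $2^{O(Km)}$ times a polynomial in the input length.*

*Proof.* We try all relevant powers of two $\kappa$, of which there are polynomially many. Consider one with $\kappa_R(u^*)\le\kappa\le2\kappa_R(u^*)$. If $\kappa_R(u^*)=0$, we take $\kappa$ so small that all rounding units below equal 1, and no error occurs. We treat one scenario and take the product of the $K$ resulting lists.

Process the tied ports, children before parents. At port $i$, round the current balance towards zero to a multiple of $\eta_i:=\lceil\kappa\lambda_R/L_i\rceil$, and pass the remainder to the parent. The remainder has absolute value at most $\eta_i-1$, so moving it costs at most $\kappa\lambda_R$. The total cost is $O(m\kappa\lambda_R)=O(\kappa\hat W_R/m)$.

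Put $\theta_i:=\lceil F_i(u^*)/(\kappa\hat F_i)\rceil$. The definition of $\kappa_R$ gives $\sum_i\theta_i=O(m)$, so there are $2^{O(m)}$ possible vectors $\theta$. By (2) and Lemma 2, the balance to be rounded at $i$ has absolute value at most $(\theta_i+2)\kappa\hat F_i$. For a given $\theta$, the number of possible outcomes is therefore at most

$$\prod_{i\text{ tied}}(2\theta_i+4)\bigl(1+\hat F_iL_i/\lambda_R\bigr)=2^{O(m+\Xi_R)}=2^{O(m)}.$$

We enumerate all of them.

For each outcome, compute integral balances $\varphi^0$ at the free ports that minimize the cost of routing all balances of $R$ in $|G|$. This is a minimum-cost flow problem.

Consider the outcome that arises from $\varphi^*$, and let $\varphi'$ be the balances that the rounding leaves at the free ports. With $\varphi'$, the routing costs at most $W_R(u^*)+O(\kappa\hat W_R/m)=O(\kappa\hat W_R)$. The same bound holds for $\varphi^0$ by minimality. Hence $\varphi'-\varphi^0$ can be routed at cost $O(\kappa\hat W_R)$.

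Write $\varphi'-\varphi^0$ as the balances of a flow on a minimum spanning tree of the locations of the free ports. A tree edge of length $\ell>0$ splits these ports into two sets at distance at least $\ell$. Its flow is thus $O(\kappa\hat W_R/\ell)$ in absolute value. Rounding it to a multiple of $\lceil\kappa\lambda_R/\ell\rceil$ costs at most $\kappa\lambda_R$ and leaves $O(m^2)$ possibilities. Flow on edges of length zero is ignored.

Each free port contributes at least $\log m$ to $\Xi_R$. So there are again $2^{O(m)}$ possibilities, and the total cost of this rounding is $O(\kappa\hat W_R/m)$. □

The backward phase computes, for each $\varphi\in\mathcal S_R$, a flow in $|G|$ with balances $a_R(\varphi)$ and an upper bound $V_R(\varphi)$ on its cost.

In a leaf, we solve the problem exactly on the complete graph of its $O(1)$ locations, with their distances as costs. This is an integer program with $O(K)$ variables, which takes $K^{O(K)}$ times polynomial time [17]. In any other region we set

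$$V_R(\varphi):=\min_{\varphi_1\in\mathcal S_{R_1},\,\varphi_2\in\mathcal S_{R_2}}\Bigl(V_{R_1}(\varphi_1)+V_{R_2}(\varphi_2)+T\bigl(a_R(\varphi)-a_{R_1}(\varphi_1)-a_{R_2}(\varphi_2)\bigr)\Bigr)$$

and add the three corresponding flows. The root has no ports, so its flow has balances $b$.

**Lemma 4.** *The backward phase returns a solution of cost at most $\mathrm{OPT}+O(K)\,\mathrm{Err}(u^*)$.*

*Proof.* Choose in each region the vector given by Lemma 3. A leaf then costs at most $W_R(u^*)+e_R$. By (4) and subadditivity, the term $T(\cdot)$ of any other region is at most $e_R+e_{R_1}+e_{R_2}$. The total is at most $\sum_{R\text{ leaf}}W_R(u^*)+2\sum_Re_R$. Since $c^Tu^*=\mathrm{OPT}$, the claim follows from the definition of Err. □

### 4.3 Choice of the Weights

Inequality (3) concerns $w$, whereas Lemma 4 concerns the unknown $u^*$. We close this gap with multiplicative weights, as Charikar et al. [12] did for tree embeddings. Algorithm 1 shows the complete procedure.

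> set $z_e:=1$ for all $e\in E$;
> **repeat** $I:=\lceil|E|\ln|E|\rceil$ **times**
>   set $w_e:=\bigl(1/|E|+z_e/\sum_{e'}z_{e'}\bigr)/c_e$ for all $e\in E$;
>   run the forward phase with $w$ and write $\mathrm{Err}(v)=\sum_e\gamma_ec_ev_e$;
>   run the backward phase;
>   set $z_e:=z_e\bigl(1+\gamma_e/(2\delta|E|)\bigr)$ for all $e\in E$;
> **return** the cheapest solution found

**Algorithm 1:** Approximation scheme.

*Proof (of Theorem 1).* In each round $c^Tw=2$. By (3), we have $\gamma_e\le2\delta|E|$ and $\sum_ez_e\gamma_e\le2\delta\sum_ez_e$. The sum of the $z_e$ thus grows by a factor of at most $1+1/|E|$ per round. At the end it is at most $|E|\exp(I/|E|)\le\exp(2I/|E|)$.

On the other hand, $1+x\ge2^x$ for $x\in[0,1]$. If $\bar\gamma_e$ is the average of $\gamma_e$ over the rounds, the final $z_e$ is therefore at least $2^{I\bar\gamma_e/(2\delta|E|)}$. It follows that

$$\bar\gamma_e\le6\delta\qquad\text{for all }e\in E. \tag{5}$$

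So some round has $\mathrm{Err}(u^*)\le6\delta\,\mathrm{OPT}$. By Lemma 4 and the choice of $m$, its solution costs at most $(1+\varepsilon)\mathrm{OPT}$.

Randomness is used only in Theorem 2, where the outcome is checked. It therefore affects only the running time. We draw random numbers from sufficiently fine dyadic grids and round the input weights and auxiliary parameters of the forward phase up to powers of two, which changes only constants. Encoding lengths then grow by at most a constant factor per split and remain polynomial.

There are polynomially many rounds and regions, and each region takes $2^{O(Km)}=n^{O(K^2/\varepsilon)}$ times polynomial time. □

The forward phase does not depend on the scenarios. This yields the embedding announced in the introduction.

**Corollary 1.** *For every connected planar graph $G$ with $n\ge3$ nodes and positive edge lengths, and every $\varepsilon\in(0,1)$, there is a random graph with edge lengths that contains $V$ and has treewidth $O(\varepsilon^{-1}\log n)$. Its distances between nodes of $V$ are never smaller than in $G$, and in expectation they are at most $1+\varepsilon$ times as large.*

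*Proof.* Take $K=1$ and a uniformly random round of Algorithm 1. Form the union of the leaves, and join the two copies of each hub by an edge of length zero. The locations show that no distance decreases. Each edge $e$ becomes a walk of length at most $(1+\gamma_e)c_e$, so (5) bounds the expected distances.

For a tree decomposition, let the bag of a leaf contain all its nodes. Let the bag of any other region contain its ports and those of its children. All bags have size $O(m)$ by Lemma 2. □

## 5 Conclusions and Future Research

We have given a randomized approximation scheme for planar RND with any fixed number of scenarios. Unless P = NP, the problem has no exact polynomial algorithm for three scenarios and no polynomial-time approximation scheme for an unbounded number of them.

The algorithm is not meant for practical use, since its exponent depends on $K$ and $\varepsilon$. It would be interesting to know whether the exponent can be made independent of $\varepsilon$. Further questions are whether Theorem 2 extends to all graphs with an excluded minor, and whether the planar problem with two scenarios can be solved exactly in polynomial time.

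## Appendix

*Proof (of Lemma 1).* Put $L:=\sqrt A+P$. If $L=0$, take $\Gamma=\Sigma$. Otherwise, let $h$ be the distance from a fixed node $o$. For $t\ge0$, let $\Sigma_t$ be the connected subgraph induced by the nodes with $h\le t$. Call a face of $\Sigma_t$ a *hole* if it is not a face of $\Sigma$. Let $\pi(t)$ be the total perimeter of the holes.

Every side of a hole is a side $e$ of a face $F$ of $\Sigma$ that has a node with $h>t$. Two other sides of $F$ then have exactly one end in $\Sigma_t$. A given side has this property for a set of values $t$ whose measure is at most its length.

If $e$ is one of the two longest sides of $F$, at least one of these two other sides is not. So $e$ is counted for a set of values $t$ of measure at most $P'(F)$. Any other side of $F$ is counted for measure at most $P(F)$. Summing over all sides and faces gives

$$\int_0^\infty\pi(t)\,dt\le2A\le2L^2 .$$

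Let $t^*$ be the least $t$ for which all holes have size at most $\frac12$. Choose $t_2\in[t^*,t^*+L]$ with $\pi(t_2)\le2L$. If $t^*<L$, put $\Sigma':=\Sigma_{t_2}$.

Otherwise, choose $t_1\in[t^*-L,t^*)$ with $\pi(t_1)\le2L$. One hole of $\Sigma_{t_1}$ has size above $\frac12$. Let $\Sigma'$ be the part of $\Sigma_{t_2}$ in the closure of this hole. The boundary of the hole is connected and has length at most $2L$. Following a shortest path towards $o$, each node of $\Sigma'$ reaches this boundary within length $2L+P$.

In both cases, $\Sigma'$ has a rooted spanning tree of depth $O(L)$. Each face of $\Sigma'$ is a face of $\Sigma$, a hole of $\Sigma_{t_2}$, or lies outside the large hole of $\Sigma_{t_1}$. All these faces have perimeter $O(L)$, and those of the last two kinds have size at most $\frac12$.

The duals of the non-tree edges form a tree on the faces of $\Sigma'$. Let $F$ be a centroid of this tree with respect to the sizes. The subtrees at $F$ have size at most $\frac12$ each, and they are ordered cyclically along the boundary of $F$. Greedily combine consecutive subtrees into at most four groups of size at most $\frac12$.

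Let $\Gamma$ consist of the boundary of $F$ and of the tree paths to the root from one corner of $F$ between each two consecutive groups. Then $\Gamma$ is connected and has length $O(L)$. It contains the boundary of every group. Hence each face of $\Gamma$ either equals $F$ or lies within one group, which proves the lemma. □
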